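# On the Worst-Case Efficiency of Componentwise Rank Regression after Tyler's Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The transformation-retransformation rank estimate of Salman and McKean standardizes the $d\ge 2$ responses of a linear model by Tyler's scatter matrix and fits each standardized response by ranks. Its least asymptotic efficiency relative to least squares is determined. The infimum is taken over linear functions of the slopes and over all regular error distributions with finite variances, symmetric or not. For Wilcoxon scores it is exactly $108/(125\,d^5)$, so the Hodges–Lehmann bound $0.864$ becomes $0.027$ with two responses. No score function guarantees more than $9/d^5$, and the Wilcoxon guarantee is asymptotically the best as $d$ grows. Scores that are optimal for each transformed response guarantee only about $1/(3d^3)$. With Wilcoxon scores, the order improves to $d^{-5/2}$ for the symmetrized Tyler matrix and to $1/d$ for the covariance matrix. For fixed scores, no triangular transformation based on an orthogonally equivariant scatter matrix has a better order than $1/d$. In terms of generalized variance, the original Wilcoxon estimate has efficiency at least $12\exp(-4)$ in every dimension.

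**Keywords:** Asymptotic relative efficiency; Hodges–Lehmann bound; Least favorable distributions; R-estimators; Scatter matrices; Wilcoxon.

## 1 Introduction

Consider $n$ observations on $d$ responses and $p$ regressors, related by

$$y_i=\beta_0+\mathcal B_1'x_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the errors are independent copies of a vector $\varepsilon$ with mean $0$ and covariance matrix $\Sigma$. Our interest is in the $p\times d$ matrix of slopes $\mathcal B_1$.

When $d=1$, little can be lost by replacing least squares (LS) with a rank fit. The asymptotic efficiency is at least $108/125$ for Wilcoxon scores (Hodges and Lehmann, 1956) and at least $1$ for normal scores (Chernoff and Savage, 1958). For several responses, Davis and McKean (1993) fitted each component by ranks. Componentwise procedures, however, lose the univariate guarantees when the components are strongly dependent; see Bickel (1964).

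Chakraborty and Chaudhuri (1996, 1997) addressed this by fitting in a data-driven coordinate system and transforming back. Randles (2000) and Hettmansperger and Randles (2002) obtained the coordinates for sign methods from the scatter matrix of Tyler (1987a). Salman and McKean (2013) combined Tyler's matrix with componentwise rank and generalized rank fits, calling the results the TRR and TRGR estimates. In their simulations, which use bivariate elliptical errors, the efficiency is stable as the correlation increases. They give no bound for general errors.

Efficiency bounds are known for other multivariate rank procedures. Hallin and Paindaveine (2002) proved Hodges–Lehmann and Chernoff–Savage theorems under elliptical symmetry. Deb, Bhattacharya and Sen (2021) did so for optimal transport ranks, under elliptical symmetry or independent components. Ding, Jiang, Li and Xue (2026) obtained a distribution-uniform bound of about $0.84$ for an optimal transport regression estimate. We know of no earlier bound, valid for general errors, for componentwise ranks after Tyler's transformation.

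In this paper we find the exact bound. Tyler's transformation does give a positive guarantee for every linear function of the slopes, but for Wilcoxon scores the guarantee is $108/(125d^5)$. The exponent has a simple source. Tyler's equation involves only the directions of the errors. It allows a fraction $1/d$ of them to lie along one line while the rest lie far away in the orthogonal hyperplane. The LS variance along the line is then multiplied by $1/d$. Unless the line is a coordinate axis, a Wilcoxon fit gains precision only from pairs of errors that are both on the line, and its variance is multiplied by about $d^4$. We show that this is the worst that can happen. We then determine how much can be recovered by changing the scores or the scatter matrix.

Section 2 defines the estimates and their efficiencies, and Section 3 gives a bivariate example. The theorems are stated in Section 4 and proved in the Appendix.

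## 2 The Estimators and Their Efficiencies

### 2.1 Transformation Step

The TRR estimate multiplies the responses by a matrix $\hat A$ computed from the LS residuals, fits each transformed response by ranks, and undoes the transformation. The limit $A$ of $\hat A$ is Tyler's transformation. It is upper triangular with positive diagonal, and $Z=A\varepsilon$ satisfies

$$E\,\frac{ZZ'}{\|Z\|^2}=\frac1d I_d. \tag{2.1}$$

When $\varepsilon$ has a density, $A$ exists and is unique up to a scalar factor (Tyler, 1987a). This factor has no effect on the estimate.

### 2.2 R-Estimation Step

A score function is a nondecreasing $\varphi$ on $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. The Wilcoxon score function is $\sqrt{12}(u-\frac12)$. For a density $f$ with distribution function $F$, put $\varphi(u,f)=-f'(F^{-1}(u))/f(F^{-1}(u))$. The Fisher information of $f$ is $I(f)=\int\varphi(u,f)^2du$.

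Let $F_j$ and $f_j$ be the distribution function and density of $Z_j$. Define

$$\tau_j^{-1}=\int_0^1\varphi(u)\varphi(u,f_j)\,du,\qquad T=\operatorname{diag}(\tau_1,\dots,\tau_d), \tag{2.2}$$

and let $S$ be the covariance matrix of the variables $\varphi(F_j(Z_j))$. For Wilcoxon scores, $\tau_j^{-1}=\sqrt{12}\int f_j^2$. Write

$$\Gamma=TST,\qquad \Lambda=\operatorname{Cov}(Z)=A\Sigma A'. \tag{2.3}$$

Since $S$ has unit diagonal, $\operatorname{tr}\Gamma=\sum_j\tau_j^2$.

### 2.3 Principal Efficiencies

Suppose that the design satisfies Huber's condition and that the mean and covariance matrix of the regressors converge, the latter to a positive definite $V$. By Theorem 4.2 of Salman and McKean (2013), the TRR slopes are asymptotically normal with covariance $n^{-1}A^{-1}\Gamma(A^{-1})'\otimes V^{-1}$. This is the covariance of the Davis–McKean estimate computed in the fixed coordinates $A$. For LS, $\Gamma$ is replaced by $\Lambda$.

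The efficiency relative to LS for estimating $b'\mathcal B_1A'v$ is therefore $v'\Lambda v/v'\Gamma v$. Let

$$e_1\le\dots\le e_d$$

be the eigenvalues of $\Gamma^{-1}\Lambda$. Then $e_1$ is the least efficiency over all linear functions of the slopes, and $(e_1\cdots e_d)^{1/d}$ is the efficiency in terms of generalized variance.

All our results concern these eigenvalues. When other transformations or scores are considered, (2.2) and (2.3) are evaluated at their population values.

## 3 Example

Let $d=2$, and let $W$ have the normal mixture distribution

$$\tfrac12N\big(0,\operatorname{diag}(1,\eta^2)\big)+\tfrac12N\big(0,R^2\operatorname{diag}(\eta^2,1)\big).$$

For $c,s>0$ with $c^2+s^2=1$, take $\varepsilon=(cW_1+sW_2,\,-sW_1+cW_2)'$. The second mixture component is the first with its coordinates exchanged and rescaled. Hence (2.1) holds with $A=I_2$.

For $v=(c,-s)'$ we have $v'Z=W_1$, so $v'\Lambda v=(1+R^2\eta^2)/2$. Also $v'\Gamma v\ge(c\tau_1-s\tau_2)^2$. Each $Z_j$ is an equal mixture of two centered normal laws. If their variances are $a$ and $b$, then for Wilcoxon scores

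$$\tau_j^{-1}=\Big(\frac3{8\pi}\Big)^{1/2}\Big\{(2a)^{-1/2}+2(a+b)^{-1/2}+(2b)^{-1/2}\Big\}.$$

**Table 1:** Upper bounds on $e_1$ for two bivariate normal mixtures

| $s$ | $R$ | $\eta$ | $\tau_1$ | $\tau_2$ | $v'\Lambda v$ | Bound on $e_1$ |
|---|---|---|---|---|---|---|
| 0.3 | 30 | 0.01 | 2.781 | 1.181 | 0.545 | 0.104 |
| 0.1 | 1000 | 0.0001 | 3.923 | 0.409 | 0.505 | 0.034 |

In the first row, the TRR estimate needs more than nine times the LS sample size for one linear function of the slopes. Its generalized variance efficiency there exceeds 4, so that criterion does not detect the loss.

## 4 Theory

Throughout, $d\ge2$. Our assumptions on the errors are:

**A1.** The vector $\varepsilon$ has a continuous joint density, mean zero and finite variances, and $E\|\varepsilon\|^{-1}<\infty$.

**A2.** Each $f_j$ has finite Fisher information, each $\tau_j$ is finite, and $S$ is nonsingular.

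These are the conditions of Salman and McKean, imposed on the coordinates that are fitted. We omit their requirement of zero marginal medians, which concerns only the intercept. That requirement is nevertheless met by all our examples except those for Theorem 4.3, since the others are symmetric about $0$.

Every infimum of an efficiency is over all error distributions satisfying A1 and A2.

### 4.1 Wilcoxon Scores

**Theorem 4.1.** *For Tyler's transformation and Wilcoxon scores, under A1 and A2,*

$$e_k\ge\frac{108}{125}\Big(\frac kd\Big)^5,\qquad k=1,\dots,d.$$

*The right side equals $\inf e_k$ when $k\le d/2$ and when $k=d$. In particular,*

$$\inf e_1=\frac{108}{125\,d^5}.$$

The last value is $0.027$ for $d=2$ and about $0.0036$ for $d=3$.

By Corollary 4.2 of Salman and McKean (2013), under their conditions on the weights, the TRGR slopes have the Wilcoxon covariance of Section 2.3 with $V^{-1}$ replaced by a matrix $K$. This matrix depends only on the design and the weights. The following is then immediate.

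**Corollary 4.1.** *Under those conditions, fix $b\ne0$. The infimum of the efficiency of the TRGR estimate of $b'\mathcal B_1u$, over $u\neq0$ and over errors satisfying A1 and A2, is*

$$\frac{108}{125\,d^5}\cdot\frac{b'V^{-1}b}{b'Kb}.$$

The loss in generalized variance, in contrast, is bounded uniformly in the dimension.

**Theorem 4.2.** *For Tyler's transformation and Wilcoxon scores, under A1 and A2,*

$$(e_1\cdots e_d)^{1/d}\ge12\exp(-4)>0.219.$$

### 4.2 Other Scores

Let $\mathcal E(\varphi,d)=\inf e_1$ for Tyler's transformation and the score function $\varphi$.

**Theorem 4.3.** *(a) For every score function,*

$$\mathcal E(\varphi,d)\le\min\Big\{\frac1{d^3},\ \frac{108}{125}\,\frac d{(d-1)^6}\Big\}\le\frac9{d^5}.$$

*(b) If $\varphi$ is continuously differentiable and $\gamma=\inf\varphi'$, then $d^5\mathcal E(\varphi,d)\ge9\gamma^2/125$, with equality in the limit as $d\to\infty$.*

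Thus no score function, even one chosen to suit $d$, improves the Wilcoxon guarantee by more than the factor $(1-1/d)^{-6}$. For normal scores $\gamma^2=2\pi$. The Chernoff–Savage bound fails for every $d\ge2$, and for large $d$ normal scores guarantee only about $\pi/6$ times as much as Wilcoxon scores.

Salman and McKean point out that the scores can be tuned to a known error distribution. The optimal scores for the $j$th coordinate are $\varphi(u,f_j)/I(f_j)^{1/2}$. They need not be monotone, and they give $\tau_j^{-2}=I(f_j)$.

**Theorem 4.4.** *For Tyler's transformation, with the optimal scores in each coordinate,*

$$\frac1{3d^3}\le\inf e_1\le\frac1{3(d-1)^3}.$$

### 4.3 Other Scatter Matrices

Now let $A$ be upper triangular with positive diagonal and with $A\Psi A'$ proportional to $I_d$, where $\Psi$ is another scatter matrix of the errors. For the symmetrized Tyler matrix of Dümbgen (1998), this means that (2.1) holds for $Z-Z^*$, where $Z^*$ is an independent copy of $Z$.

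**Theorem 4.5.** *Take Wilcoxon scores, and assume A1 and A2.*

*(a) For the symmetrized Tyler matrix, $(8d)^{-5/2}\le\inf e_1\le\frac{108}{125}d^{-5/2}$.*

*(b) If $\Psi$ is the covariance matrix of $\varepsilon$ conditional on an event of probability $\alpha>0$, then $e_1\ge\frac{108}{125}\alpha^5/d$.*

Part (b) covers $\Sigma$ itself and any minimum covariance determinant (MCD) scatter with coverage $\alpha$; see Butler, Davies and Jhun (1993). The order $1/d$ cannot be improved by another equivariant choice of $\Psi$.

**Theorem 4.6.** *For each score function $\varphi$ there is a constant $C_\varphi$ with the following property. Let $\Psi$ assign a positive definite matrix to each $d$-variate distribution satisfying A1, with $\Psi(O\varepsilon)$ proportional to $O\Psi(\varepsilon)O'$ for every orthogonal $O$. Then the triangular transformation based on $\Psi$ has $\inf e_1\le C_\varphi/d$.*

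## 5 Conclusion

Table 2 collects the guarantees.

**Table 2:** Least efficiency relative to LS under A1 and A2

| Scatter matrix | Scores | $\inf e_1$ |
|---|---|---|
| Tyler | Wilcoxon | exactly $0.864\,d^{-5}$ |
| Tyler | any score function | at most $9\,d^{-5}$ |
| Tyler | optimal in each coordinate | asymptotic to $d^{-3}/3$ |
| Symmetrized Tyler | Wilcoxon | of order $d^{-5/2}$ |
| Covariance ($\alpha=1$) or MCD | Wilcoxon | at least $0.864\,\alpha^5d^{-1}$ |
| Any orthogonally equivariant | fixed $\varphi$ | at most $C_\varphi d^{-1}$ |

The least favorable errors mix very different scales, so these results do not conflict with the good performance seen at elliptical distributions. They show that a better worst case is to be sought in the scatter matrix rather than in the scores.

We have not determined the best constant in Theorem 4.2, or $\inf e_k$ for $d/2<k<d$. Theorem 4.6 does not cover coordinates built from selected observations, as in Chakraborty and Chaudhuri (1997), or from more than one scatter matrix.

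## Appendix

### A.1 Univariate Inequalities

We use the following standard facts; see Hájek and Šidák (1967) and Huber (1981). Fisher information is convex in the density and is not increased by convolution. It is divided by $c^2$ when the variable is multiplied by $c$. If $I(f)<\infty$, then

$$\sup f\le\tfrac12\int|f'|\le\tfrac12I(f)^{1/2}. \tag{A.1}$$

In that case $h_f(u)=f(F^{-1}(u))$ is absolutely continuous, vanishes at $0$ and $1$, and has derivative $-\varphi(u,f)$ and integral $\int f^2$. For nondecreasing square integrable $\varphi$, integration by parts gives

$$\int_0^1\varphi(u)\varphi(u,f)\,du=\int_{(0,1)}h_f\,d\varphi. \tag{A.2}$$

Part (i) of the next lemma is the Hodges–Lehmann inequality, applied to a portion of a density.

**Lemma A.1.1.** *Let $f$ be a bounded density with finite variance. Let $0\le q\le f$, $r=\int q>0$ and $m_2=\int(x-x_0)^2q(x)\,dx$, where $x_0$ is any point. Then*

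*(i) $12(\int f^2)^2m_2\ge\frac{108}{125}r^5$;*

*(ii) $12(\sup f)^2m_2\ge r^3$, and hence $I(f)m_2\ge r^3/3$;*

*(iii) $\int f(x)\log|x|\,dx\ge-2-\log\int f^2$.*

*Proof.* In (i) and (ii) we may take $x_0=0$. For $t>0$,

$$t^2r-m_2\le\int(t^2-x^2)_+f(x)\,dx.$$

By the Cauchy–Schwarz inequality the right side is at most $(\frac{16}{15}t^5\int f^2)^{1/2}$, and $t^2=5m_2/r$ gives (i). It is also at most $\frac43t^3\sup f$. Taking $t=r/(2\sup f)$ and using (A.1) gives (ii). Finally,

$$\log t-\int f\log|x|\le\int f\log_+(t/|x|)\le2\Big(t\int f^2\Big)^{1/2},$$

and $t=1/\int f^2$ gives (iii). ∎

The density $\frac34(1-x^2)_+$ gives equality in (i) when $q=f$ and $x_0=0$. Convolving it with normal densities of small variance gives positive symmetric densities $g$, with variance $\sigma^2$ and finite Fisher information, such that

$$12\sigma^2\Big(\int g^2\Big)^2\to\frac{108}{125}. \tag{A.3}$$

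### A.2 Construction of the Error Distributions

Every error distribution constructed below has mean zero and finite variances, and is a finite mixture of convolutions with spherical normal laws. Its density is therefore smooth, bounded and positive, and its marginals have finite Fisher information. Boundedness gives $E\|\varepsilon\|^{-1}<\infty$. Positivity gives $\tau_j<\infty$, by (A.2). It also makes $S$ nonsingular, since a nontrivial combination of nonconstant functions of separate coordinates cannot be constant almost everywhere. Thus A1 and A2 hold.

Fix $k\le d/2$ and $0<s<c$ with $c^2+s^2=1$. Let $\xi\in\mathbb R^k$, $\zeta\in\mathbb R^{d-k}$ and $N\sim N_d(0,I_d)$ be independent. Each of $\xi$ and $\zeta$ has independent components with a common symmetric density of finite variance. Let $\rho\ne0$ be a finitely valued random variable, independent of $(\xi,N)$ but possibly dependent on $\zeta$. For $\eta>0$, let $W$ be the mixture

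$$W=\begin{cases}(\xi,0)+\eta N&\text{with probability }\lambda,\\ \rho\,\{(0,\zeta)+\eta N\}&\text{with probability }1-\lambda.\end{cases} \tag{A.4}$$

The error vector is the rotation $Z$ of $W$ given by

$$Z_j=cW_j+sW_{k+j},\qquad Z_{k+j}=-sW_j+cW_{k+j},\qquad j\le k,$$

with the other coordinates unchanged. Let $v_j$ have entries $c$ and $-s$ in positions $j$ and $k+j$, and zeros elsewhere. Then $v_j'Z=W_j$, and the triangle inequality for standard deviations gives

$$(v_1'\Gamma v_1)^{1/2}\ge c\tau_1-s\tau_{k+1}. \tag{A.5}$$

**Lemma A.2.1.** *For small $\eta$ there is $\lambda=\lambda(\eta)$, not depending on $\rho$, for which $Z$ satisfies (2.1). As $\eta\to0$, $\lambda(\eta)\to k/d$.*

*Proof.* The matrix $WW'/\|W\|^2$ does not involve $\rho$, so take $\rho=1$. The law of $W$ is then invariant under sign changes and under permutations within each of the two blocks. Hence $E(WW'/\|W\|^2)$ is diagonal and constant on each block.

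The trace of its first block is $\lambda\omega_0+(1-\lambda)\omega_1$, where $\omega_0\to1$ and $\omega_1\to0$ by dominated convergence. Choose $\lambda$ to make this trace $k/d$. Then $W$ satisfies (2.1), and so does its rotation $Z$. ∎

For a density $g$ with finite Fisher information, $0<r<1$ and $0\le a\le1-r$, define

$$J(a)=r\int_0^1\varphi(a+rt)\varphi(t,g)\,dt. \tag{A.6}$$

**Lemma A.2.2.** *Let $f_\eta=\lambda_\eta g_\eta+(1-\lambda_\eta)b_\eta$, where $g_\eta$ is the convolution of $g$ with $N(0,\eta^2)$ and $b_\eta$ is a density. Suppose that $\lambda_\eta\to r$, $I(b_\eta)\to0$ and $\int_{-\infty}^0b_\eta\to a/(1-r)$. Then $\int\varphi(u)\varphi(u,f_\eta)\,du\to J(a)$ for every $\varphi\in L^2(0,1)$.*

*Proof.* By (A.1), $\sup b_\eta\to0$. Hence $f_\eta\to rg$ in $L^2(\mathbb R)$, and the distribution functions satisfy $F_\eta\to a+rG$ pointwise. For $\varphi\in C^1[0,1]$, integration by parts gives

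$$\int\varphi(u)\varphi(u,f_\eta)\,du=\int\varphi'(F_\eta)f_\eta^2\to r^2\int\varphi'(a+rG)g^2=J(a).$$

The first and last expressions are bounded linear functionals of $\varphi\in L^2(0,1)$. Their norms stay bounded because $I(f_\eta)\le I(g)+I(b_\eta)$. Since $C^1[0,1]$ is dense, the result follows. ∎

We now specialize (A.4). Let $\xi_j$ have a symmetric density $g$ with variance $\sigma^2$ and finite Fisher information. Let $|\zeta_j|$ have density $x^3\exp(-x)/6$ for $x>0$, which has finite Fisher information on the whole line. Given $0<a<1-r$, put $\alpha=a/(1-r)$. Let $L$ be an independent variable equal to $\alpha-1$ with probability $\alpha$ and to $\alpha$ otherwise. Take

$$\rho=\eta^{-1/2}L\operatorname{sgn}(\zeta_1). \tag{A.7}$$

Since $EL=0$, we have $EW=0$.

If $a=(1-r)/2$, then $\rho=\pm\frac12\eta^{-1/2}$ is independent of $\zeta$. The law of $W$ is then invariant under all sign changes and under permutations within blocks. We call this the symmetric case.

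**Lemma A.2.3.** *With these choices, suppose that $\lambda\to r$ as $\eta\to0$ and that $J(a)>0$. Then*

$$\limsup_{\eta\to0}\frac{v_1'\Lambda v_1}{v_1'\Gamma v_1}\le\frac{r\sigma^2J(a)^2}{(c^2-s^2)^2}.$$

*Proof.* The numerator is

$$\operatorname{Var}W_1=\lambda(\sigma^2+\eta^2)+(1-\lambda)\eta EL^2\to r\sigma^2.$$

The law of $Z_1$ is a mixture of the laws of

$$c\xi_1+\eta N_1\qquad\text{and}\qquad\eta^{-1/2}L(s|\zeta_1|+\eta N_1).$$

The second has Fisher information $O(\eta)$, and its probability of being negative tends to $\alpha$. Lemma A.2.2, applied to the density of $c\xi_1$, gives $\tau_1\to c/J(a)$.

Since $g$ is symmetric, the law of $Z_{k+1}$ has the same form with $c$ and $s$ exchanged. So $\tau_{k+1}\to s/J(a)$. Now use (A.5). ∎

### A.3 Wilcoxon Scores

**Proof of Theorem 4.1.** Let $P$ be the orthogonal projection onto any subspace of dimension $k$, and put $w=\|PZ\|^2/\|Z\|^2$. Then $0\le w\le1$, and $Ew=k/d$ by (2.1). The measure $B\mapsto E[w\,1(Z_j\in B)]$ has a density $q_j\le f_j$ of total mass $k/d$. Moreover,

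$$\sum_j\int x^2q_j(x)\,dx=E\big(w\|Z\|^2\big)=\operatorname{tr}(P\Lambda). \tag{A.8}$$

Applying Lemma A.1.1(i) to each $q_j$ gives

$$\operatorname{tr}(P\Lambda)\ge\frac9{125}\Big(\frac kd\Big)^5\sum_j\Big(\int f_j^2\Big)^{-2}. \tag{A.9}$$

For Wilcoxon scores the right side is $\frac{108}{125}(k/d)^5\operatorname{tr}\Gamma$.

Now take the subspace spanned by eigenvectors of $\Gamma^{-1}\Lambda$ belonging to $e_1,\dots,e_k$. On it $v'\Lambda v\le e_kv'\Gamma v$. Summing over an orthonormal basis gives

$$\operatorname{tr}(P\Lambda)\le e_k\operatorname{tr}(P\Gamma)\le e_k\operatorname{tr}\Gamma.$$

This proves the lower bound.

For sharpness when $k\le d/2$, use the symmetric case with $r=k/d$ and with $\lambda$ from Lemma A.2.1, so that $A=I_d$. The law of $Z$ is invariant under changing the sign of a pair $(Z_j,Z_{k+j})$ and under permuting these pairs. The Wilcoxon scores change sign with their coordinates. Hence the matrices $(v_j'\Lambda v_l)$ and $(v_j'\Gamma v_l)$ are multiples of $I_k$. By the Courant–Fischer theorem, $e_k\le v_1'\Lambda v_1/v_1'\Gamma v_1$.

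Here $J(a)=\sqrt{12}\,r^2\int g^2$. Lemma A.2.3, followed by $s\to0$, gives

$$\inf e_k\le12\,r^5\sigma^2\Big(\int g^2\Big)^2,$$

and (A.3) completes this case.

For $k=d$, take independent coordinates with a density $g$ from (A.3). Then $A=S=I_d$, and every efficiency equals $12\sigma^2(\int g^2)^2$. ∎

**Proof of Theorem 4.2.** The first step is a form of the likelihood characterization of Tyler's matrix (Tyler, 1987b). Let $l_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $\Lambda$. The weights $w_i=(u_i'Z)^2/\|Z\|^2$ sum to $1$, and each has mean $1/d$. By concavity,

$$\log(Z'\Lambda^{-1}Z)\ge\log\|Z\|^2-\sum_iw_i\log l_i.$$

By Jensen's inequality, the left side has expectation at most $\log d$. Therefore

$$\frac1d\log\det\Lambda\ge E\log\frac{\|Z\|^2}d\ge\frac1d\sum_jE\log Z_j^2\ge\frac1d\sum_j\big\{\log(12\tau_j^2)-4\big\}.$$

The last step is Lemma A.1.1(iii). These expectations are finite because each $f_j$ is bounded and has finite variance. Hadamard's inequality gives $\det\Gamma\le\prod_j\tau_j^2$, and the result follows. ∎

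### A.4 Other Scores

**Proof of Theorem 4.3.** Take $k=1$, $r=1/d$ and a positive density $g$ as in Lemma A.2.3. The function $J$ is continuous on $[0,1-r]$, by continuity of translation in $L^2$. By (A.2),

$$J(a)=r\int_{(a,a+r)}h_g\Big(\frac{u-a}r\Big)\,d\varphi(u). \tag{A.10}$$

So $J$ is nonnegative and not identically zero. Its minimum can therefore be approached through interior points at which $J>0$. Lemmas A.2.1 and A.2.3, followed by $s\to0$, give

$$\mathcal E(\varphi,d)\le r\sigma^2\min_aJ(a)^2. \tag{A.11}$$

(a) For standard normal $g$, the Cauchy–Schwarz inequality in (A.6) gives $J(a)^2\le r\int_a^{a+r}\varphi^2$. This integral is at most $r$ for one of $a=0,r,\dots,1-r$. Hence $\mathcal E(\varphi,d)\le r^3$.

Next, average (A.10) against the probability density $6a(1-r-a)/(1-r)^3$ on $[0,1-r]$. For $a<u<a+r$ we have $a(1-r-a)\le u(1-u)$. Fubini's theorem gives

$$\min_aJ(a)\le\frac{6r^2\int g^2}{(1-r)^3}\int u(1-u)\,d\varphi(u).$$

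The last integral equals $\int(2u-1)\varphi(u)\,du$, which is at most $1/\sqrt3$. By (A.11) and (A.3),

$$\mathcal E(\varphi,d)\le\frac{108}{125}\,\frac{r^5}{(1-r)^6}=\frac{108}{125}\,\frac d{(d-1)^6}.$$

The bound $9/d^5$ follows from the first estimate when $d\le3$ and from the second when $d\ge4$.

(b) By (A.2), $\tau_j^{-1}\ge\gamma\int f_j^2$. For a unit vector $v$, (A.9) with $k=1$ then gives

$$v'\Lambda v\ge\frac{9\gamma^2}{125\,d^5}\operatorname{tr}\Gamma\ge\frac{9\gamma^2}{125\,d^5}\,v'\Gamma v.$$

Conversely, fix $u_0\in(0,1)$. By (A.10), $J(u_0-r/2)/r^2\to\varphi'(u_0)\int g^2$ as $r\to0$. So (A.11) gives

$$\limsup_{d\to\infty}d^5\mathcal E(\varphi,d)\le\varphi'(u_0)^2\sigma^2\Big(\int g^2\Big)^2.$$

Take the infimum over $u_0$ and use (A.3). ∎

**Proof of Theorem 4.4.** Apply Lemma A.1.1(ii) in (A.8), with $k=1$. For every unit vector $v$ this gives

$$v'\Lambda v\ge\frac1{3d^3}\sum_j\tau_j^2\ge\frac{v'\Gamma v}{3d^3}.$$

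For the upper bound, put $r=1/d$ and $f_0(x)=\frac12\exp(-|x|)$, so that $I(f_0)=1$. The interval $|x|\le t_0=\log\{d/(d-1)\}$ has mass $r$ under $f_0$, and

$$\int_{-t_0}^{t_0}x^2f_0(x)\,dx<\frac{t_0^3}3\le\frac1{3(d-1)^3}.$$

Let $\theta(x)=[1+\exp\{\ell(x^2-t)\}]^{-1}$, with $t$ chosen so that $\int\theta f_0=r$. As $\ell\to\infty$, $\theta$ tends almost everywhere to the indicator of this interval. Fix $\ell$ so large that

$$m_2=\int x^2\theta f_0<\frac1{3(d-1)^3}.$$

The densities $g=\theta f_0/r$ and $b=(1-\theta)f_0/(1-r)$ are symmetric. They have finite Fisher information because their logarithmic derivatives are bounded in absolute value by $1+2\ell|x|$.

In (A.4) take $k=1$, $\rho=1$ and $\lambda$ from Lemma A.2.1. Let $c\xi_1$ have density $g$ and each $s\zeta_j$ have density $b$. Then $v_1'\Lambda v_1\to m_2/c^2$ as $\eta\to0$.

The density $f_1$ is a normal convolution of $\lambda g+(1-\lambda)b$. The Fisher information of this mixture is a finite convex function of $\lambda\in[0,1]$, so it tends to $I(f_0)=1$ as $\lambda\to r$. Hence $\liminf\tau_1\ge1$.

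The density $f_2$ dominates $\lambda$ times the density of $-s\xi_1+\eta N_1$. Lemma A.1.1(ii) therefore gives $\limsup\tau_2^2\le3s^2m_2/(c^2r^3)$. Using (A.5) and letting $s\to0$, we obtain $\inf e_1\le m_2$. ∎

### A.5 Other Scatter Matrices

**Proof of Theorem 4.5.** (a) Scale $A$ so that $\operatorname{tr}\Gamma=1$, and put $D=Z-Z^*$. The density of $D_j$ is at most $\int f_j^2=1/(\sqrt{12}\,\tau_j)$.

Let $r=\Pr(\|D\|\le b)$. Apply Lemma A.1.1(ii) to the law of each $D_j$ restricted to this event, and sum over $j$. This gives $r^3\le b^2r$. In the same way, part (i) gives $\frac{108}{125}r^5\le b^2r$ when $r=\Pr(\|Z^*-z\|\le b)$ for a fixed $z$. Thus

$$\Pr(\|D\|\le b)\le b,\qquad\Pr(\|Z^*-z\|\le b)\le1.04\sqrt b.$$

For a positive variable $Y$ we have $E\min(1,b^2/Y^2)=\int_0^1\Pr(Y<bu^{-1/2})\,du$. It follows that

$$E\min\Big(1,\frac{b^2}{\|D\|^2}\Big)\le2b,\qquad E\min\Big(1,\frac{b^2}{\|Z^*-z\|^2}\Big)\le\sqrt{2b}.$$

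Let $v$ be a unit vector and $t>0$. On the event that $|v'Z|$ and $|v'Z^*|$ are both at most $t$, use the first bound with $b=2t$. On the event that $|v'Z|>t$ and $|v'Z|\ge|v'Z^*|$, condition on $Z$ and use the second bound with $b=2|v'Z|$. The remaining case is symmetric. Hence

$$\frac1d=E\frac{(v'D)^2}{\|D\|^2}\le4t+4E\big[|v'Z|^{1/2}\,1(|v'Z|>t)\big]\le4t+4t^{-3/2}\,v'\Lambda v.$$

Taking $t=1/(8d)$ gives $v'\Lambda v\ge(8d)^{-5/2}$. Since $v'\Gamma v\le1$, the lower bound follows.

For the upper bound, use the symmetric case of (A.7) with $k=1$. For an independent copy $W^*$, symmetry shows that (2.1) holds for $W-W^*$ exactly when

$$E\frac{(W_1-W_1^*)^2}{\|W-W^*\|^2}=\frac1d.$$

As $\eta\to0$, the ratio tends to $1$ when both vectors come from the first component of (A.4), and to $0$ otherwise. Its expectation is a quadratic in $\lambda$ that tends uniformly to $\lambda^2$. The equation therefore has a solution $\lambda(\eta)\to d^{-1/2}$, and for this solution $A=I_d$.

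Apply Lemma A.2.3 with $r=d^{-1/2}$, let $s\to0$, and use (A.3). This gives $\inf e_1\le\frac{108}{125}r^5$.

(b) Scale $A$ so that $A\Psi A'=I_d$. Then $v'\Lambda v\ge\alpha$ for every unit vector $v$. Apply Lemma A.1.1(i) to the law of $Z_j$ restricted to the conditioning event, with $x_0$ its conditional mean. Here $r=m_2=\alpha$, so $\tau_j^2\le\frac{125}{108}\alpha^{-4}$. Hence $v'\Gamma v\le\frac{125}{108}d\alpha^{-4}$. ∎

**Proof of Theorem 4.6.** For $d\le3$, standard normal errors give $e_1\le1\le3/d$. Let $d\ge4$. We construct errors whose symmetry forces $A$ to be diagonal, but for which the sum of $m\ge d/3$ rank scores has variance of order $m^2$.

*Step I: an orthogonal matrix with two distinct entries.* Let $m$ be the largest number of the form $(3^{l+1}-1)/2$, $l\ge1$, not exceeding $d$. Then $m\ge d/3$. Write $m=3\kappa+1$ and $\kappa=3\nu+1$.

Let $H$ be the incidence matrix of hyperplanes and points in the $l$-dimensional projective space over the field with three elements. It is $m\times m$, has $\kappa$ ones in each row and column, and satisfies $HH'=(\kappa-\nu)I_m+\nu\mathbf 1\mathbf 1'$. Put

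$$M=H-\beta\mathbf 1\mathbf 1',\qquad\beta=\frac{\kappa+\sqrt{\kappa-\nu}}m.$$

Since $\kappa^2-\nu m=\kappa-\nu$, we have $MM'=(\kappa-\nu)I_m$. Each row of $M$ sums to $-\sqrt{\kappa-\nu}$. From $1\le\kappa-\nu\le\kappa$ we get $\frac13<\beta\le\frac12$. So the entries $1-\beta$ and $-\beta$ have absolute values in $[\frac13,\frac23]$.

*Step II: a radial variable depending only on $\varphi$.* The function

$$\chi(t)=\varphi\Big(\frac{1+t}2\Big)-\varphi\Big(\frac{1-t}2\Big)$$

is nondecreasing and is positive near $1$. Near a continuity point at which it is positive, choose $0<t_0<t_1<1$ with $0<\chi(t_0)\le\chi(t_1)\le\frac32\chi(t_0)$.

Let $R$ have a symmetric density with finite Fisher information $I_R$, such that $|R|$ lies in $[1,2]$, $[5,6]$ and $[13,14]$ with probabilities $t_0$, $t_1-t_0$ and $1-t_1$.

*Step III: the errors.* Let $Z^0$ be $R$ times an independent, uniformly chosen row of $M$, padded with $d-m$ zeros. Take $\varepsilon=Z^0+\eta N$.

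Its law is invariant under the orthogonal maps that permute the rows of $M$ and change their signs. It is also invariant under orthogonal maps of the last $d-m$ coordinates. For each such map $O$ we have $O\Psi O'=\Psi$, because determinants force the proportionality constant to be $1$. Hence $\Psi$ is block diagonal, with a multiple of the identity in each block.

So $A$ is diagonal. Rescaling coordinates does not change the efficiencies, and we may take $Z=\varepsilon$.

*Step IV: the variance of the summed scores.* The first $m$ coordinates of $Z^0$ have a common continuous symmetric distribution $F$, and

$$\sum_{j\le m}\varphi(F(Z_j^0))=Q(R),\qquad Q(x)=\kappa\,\varphi\big(F((1-\beta)x)\big)+(2\kappa+1)\,\varphi\big(F(-\beta x)\big).$$

The three ranges of $|R|$ place $|Z_j^0|$ in the disjoint intervals $[\frac13,\frac43]$, $[\frac53,4]$ and $[\frac{13}3,\frac{28}3]$. For $y\in[\frac53,4]$ it follows that $2F(y)-1\in[t_0,t_1]$. Hence $\varphi(F(y))-\varphi(F(-y))$ lies between $\chi(t_0)$ and $\frac32\chi(t_0)$. For $x\in[5,6]$, therefore,

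$$Q(-x)-Q(x)\ge\Big(2\kappa+1-\frac32\kappa\Big)\chi(t_0)\ge\frac m6\chi(t_0).$$

By the symmetry of $R$,

$$EQ(R)^2\ge\tfrac14E\{Q(-R)-Q(R)\}^2\ge c_\varphi m^2,\qquad c_\varphi=\frac{(t_1-t_0)\chi(t_0)^2}{144}.$$

As $\eta\to0$, $F_j\to F$ uniformly for $j\le m$. Since $\varphi$ is continuous almost everywhere, $\varphi(F_j(Z_j))\to\varphi(F(Z_j^0))$ almost surely. The first $m$ values $\tau_j$ are equal, and $\tau_j^{-2}\le I(f_j)\le9I_R$.

Let $v$ have its first $m$ entries equal to $m^{-1/2}$ and the rest zero. Fatou's lemma gives

$$\liminf_{\eta\to0}v'\Gamma v\ge\frac{c_\varphi m}{9I_R},$$

while $v'\Lambda v=(\kappa-\nu)ER^2/m+\eta^2\le196+\eta^2$. Since $m\ge d/3$, and $c_\varphi$ and $I_R$ depend only on $\varphi$, the theorem follows. ∎
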